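# SPEED LIMITS FOR THE SELECTION OF GLOBAL MINIMA BY ANNEALING DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $dx_t=-\nabla U(x_t)\,dt+\sqrt{2T(t)}\,dw_t$ on $[0,1]^n$, with reflection, where $U$ is $C^2$ with zero normal derivative and $T(t)\downarrow0$. Suppose that the Gibbs distributions $\pi_T$ have a weak limit $\pi_0$. Geman and Hwang showed that $x_t$ converges weakly to $\pi_0$ if $T\ge c/\log(2+t)$, with $c$ large, and $|T'|=o(T^3e^{-2\Delta/T})$, where $\Delta=\max U-\min U$. We show that a bound on $T'$ is needed however slowly $T$ tends to zero, and we find how far theirs can be relaxed. The bound $|T'|=O(T^2e^{-\Delta/T})$ suffices. If it is multiplied by any factor tending to infinity, then there is a smooth $U$ on $[0,1]$ with $\pi_0=\delta_0$ for which arbitrarily slow schedules give $x_t\to1$ in probability along a sequence of times. For real analytic $U$, and $c$ above the critical constant, $|T'|=O(T^2)$ suffices. For each $p<2$, the bound $|T'|\le T^p$ is insufficient for a polynomial in nine variables.

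**Key words.** simulated annealing, diffusion, zero-temperature limit, stochastic pump, resolution of singularities

**AMS(MOS) subject classifications.** 60J60, 60J70

**1. Introduction.** When a function $U$ has several global minima, we can ask which of them is found by the diffusion

$$dx_t=-\nabla U(x_t)\,dt+\sqrt{2T(t)}\,dw_t. \tag{1.1}$$

At a fixed temperature $T$ the equilibrium has density $\pi_T\propto e^{-U/T}$. If $\pi_T\to\pi_0$ as $T\to0$, one expects slow cooling to distribute $x_t$ over the minima according to $\pi_0$.

Geman and Hwang [6] proved this on the unit cube for $T(t)=c/\log(2+t)$ with $c$ large. Their Remark (1) extends the result to decreasing schedules above this one, provided that

$$|T'|=o\big(T^3e^{-2\Delta/T}\big),\qquad \Delta=\max U-\min U. \tag{1.2}$$

Condition (1.2) forbids, for instance, schedules made of long plateaus and quick drops, and it may look like an artifact of the proof. On a finite state space nothing like it is needed, either for convergence to the set of minima (Hajek [8]) or for convergence to $\pi_0$ (see Anily and Federgruen [1]).

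We show that diffusions do need a speed limit. For each of two classes of functions we give a sufficient limit, together with examples showing that it is sharp over the class. For smooth functions with oscillation $\Delta$, the limit is that $e^{\Delta/T(t)}$ be Lipschitz in $t$. For real analytic functions, it is that $1/T(t)$ be Lipschitz, and this is sharp on the scale of powers of $T$. The schedules in the examples are monotone and may tend to zero as slowly as we please.

Later work on (1.1) has mostly concerned logarithmic schedules. Chiang, Hwang and Sheu [3] obtained the limit $\pi_0$ in $R^n$. Holley, Kusuoka and Stroock [11] found the critical value $c_*$ of $c$ from the spectral gap; see also Miclo [14] and Fournier and Tardif [5]. Wang and Zhu [16] recently determined which components of a singular set of minima are selected under logarithmic cooling, and Larsson [13] studies low-temperature dynamics along analytic zero sets. For general schedules, the spectral gap method replaces (1.2) by $|T'|=o(T^3e^{-\Delta/T})$, or by $|T'|\le e^{-(c_*+\varepsilon)/T}$. These limits are exponentially small even for analytic $U$. We know of no earlier example in which a monotone schedule with $T(t)\log t\to\infty$ fails to produce $\pi_0$.

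Several ideas are borrowed. The first example uses wells within wells, as van Enter and Ruszel [4] did to destroy the limit $\pi_0$. Here the limit exists, and the nested wells make a falling temperature drive a stochastic pump. That both wells and barriers should vary is suggested by the no-pumping theorem of Rahav, Horowitz and Jarzynski [15]. The second example uses the noise-induced drift along a manifold of minima (Katzenberger [12]), which we handle by the standard perturbed test function method. The positive result for analytic functions combines resolution of singularities, as used by Atiyah [2] and Watanabe [17], with a variant of the action bound of Guo, Tao and Chen [7]. A relaxed action also appears in [9].

**2. Statement of results.** Let $Q=[0,1]^n$, and let $U:Q\to R$ be normalized so that $\min U=0$ and $\max U=\Delta>0$. Put

$$\pi_T(x)=Z^{-1}e^{-U(x)/T},\qquad Z=\int_Qe^{-U/T}dx.$$

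We use the two conditions of [6]:

(A) $U$ is $C^2$ near $Q$, and its normal derivative vanishes on the faces of $Q$.

(B) $\pi_T$ has a weak limit $\pi_0$ as $T\to0$.

A *schedule* is a positive, nonincreasing $C^1$ function $T(t)$ that tends to zero. Let $x_t$ solve (1.1), reflected at the boundary of $Q$, and let $p_t$ be its density. Write $\pi^t=\pi_{T(t)}$ and $\beta=1/T$. We say that $x_t$ *tracks equilibrium* if $\|p_t-\pi^t\|_1\to0$ for every starting point. Under (B), this implies that $x_t$ converges weakly to $\pi_0$.

**THEOREM 1.** (a) *Assume* (A). *If a schedule satisfies*

$$|T'|\le KT^2e^{-\Delta/T}$$

*for some $K$ and all large $t$, then $x_t$ tracks equilibrium.*

(b) *Let $\Delta>0$, and let $\omega$ be positive and continuous with $\omega(T)\to\infty$ as $T\to0$. There is a $C^\infty$ function $U$ from $[0,1]$ onto $[0,\Delta]$, satisfying* (A) *and* (B), *with global minima $0,\frac12,1$ and with $\pi_0=\delta_0$, that has the following property. For every function $T_-(t)\to0$ there are a $C^\infty$ schedule and times $t_k\to\infty$ such that*

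$$T(t)\ge T_-(t)\ \text{ for large } t,\qquad |T'|\le\omega(T)\,T^2e^{-\Delta/T},$$

*and $x_{t_k}\to1$ in probability from every starting point.*

Let $\gamma(T)$ be the spectral gap, that is, the largest number such that $\gamma(T)\operatorname{Var}_{\pi_T}(h)\le T\pi_T(|\nabla h|^2)$ for all $h$. Let $c_*$ be the infimum of those $c>0$ for which $\gamma(T)\ge e^{-c/T}$ for all small $T$. By (3.2) below, $c_*\le\Delta$.

**THEOREM 2.** (a) *Assume* (A), *and let $U$ be real analytic near $Q$. If a schedule satisfies*

$$T(t)\ge c/\log(2+t),\qquad |T'|\le KT^2$$

*for some $c>c_*$, some $K$ and all large $t$, then $x_t$ tracks equilibrium.*

(b) *Let $p<2$. There is a polynomial $U$ on $[0,1]^9$, satisfying* (A) *and* (B), *with $\pi_0$ the point mass at the center $x^*$, that has the following property. For every function $T_-(t)\to0$ there are a $C^\infty$ schedule and times $t_k\to\infty$ such that*

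$$T(t)\ge T_-(t)\ \text{ for large } t,\qquad |T'|\le T^p,$$

*and, from every starting point,*

$$\lim_{\varepsilon\to0}\ \limsup_{k\to\infty}P(|x_{t_k}-x^*|<\varepsilon)=0.$$

*Remarks.* (1) In both examples, the law of $x_t$ has a weak limit point that is singular to $\pi_0$. The examples concern the choice among global minima. We do not claim that $U(x_t)$ fails to approach its minimum.

(2) Failure along a sparse set of times is the most that can happen. If $T\ge c/\log(2+t)$ with $c>c_*$, then $\|p_t-\pi^t\|_1\to0$ in the Cesàro sense, with no condition on $T'$. This is shown after the proof of Lemma 3.

(3) Theorem 1(a) needs no separate lower bound on $T$. It covers $T(t)=\Delta/\log(2+t)$ in every dimension.

**3. Proof of Theorem 1.** Throughout, $C$ and $c_0$ denote positive constants that may change from line to line. As in [6, §3], $p_t$ is bounded for $t>0$ and solves

$$\partial_tp=T\operatorname{div}\big(\pi^t\nabla(p/\pi^t)\big),$$

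with no flux through the boundary. If $q$ is any solution of this equation, possibly signed, and $h=q/\pi^t$, then integration by parts gives

$$\begin{aligned}\frac{d}{dt}\pi^t(h^2)&=-2T\pi^t(|\nabla h|^2)+\beta'\pi^t\big((U-\pi^t(U))h^2\big)\\&\le-2T\pi^t(|\nabla h|^2)+\beta'\pi^t(Uh^2).\end{aligned}\tag{3.1}$$

*Proof of part* (a). Let $h=p_t/\pi^t$, and put

$$N=\pi^t(h^2)-1,\qquad D=e^{\beta\Delta}\pi^t(|\nabla h|^2),\qquad \bar h=\int_Qh\,dx.$$

Since $\|p_t-\pi^t\|_1^2\le N$, it is enough to show that $N\to0$.

Let $r=n+1$. The Sobolev–Poincaré inequality on the cube gives $\|h-\bar h\|_{2+2/n}^2\le C\int|\nabla h|^2dx\le CZD$. By Hölder's inequality, for any $W\ge0$,

$$\pi^t\big(W(h-\bar h)^2\big)\le C\,\|We^{-\beta U}\|_r\,D. \tag{3.2}$$

Put $a=Z^{1/r}\le1$, $b=\|\beta Ue^{-\beta U}\|_r$ and $u=\pi^t(\beta U)$. Taking $W=1$ shows that $N$ and $(\bar h-1)^2$ are both at most $CaD$. Taking $W=\beta U$ then gives

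$$\pi^t(\beta Uh^2)\le C(b+ua)D+3u.$$

By bounded convergence, $b\to0$. Also $ua\to0$. Indeed, if $Z$ has a positive limit, then $u\to0$ by bounded convergence. Otherwise $Z\to0$, and Jensen's inequality gives $ua\le Z^{1/r}\log(1/Z)$.

The hypothesis says that $\beta'\le Ke^{-\beta\Delta}$. Hence, by (3.1), for large $t$,

$$N'\le Te^{-\beta\Delta}(-D+3Ku)\le\frac{Te^{-\beta\Delta}}{Ca}\,(-N+3CKua).$$

The coefficient is at least $\beta'/(CK\beta)$, whose integral diverges. Therefore $N\to0$.

*Proof of part* (b). The function will have three wells of equal depth and two barriers of equal height. Their effective widths change as $T$ falls. The middle well repeatedly takes probability from the left well and passes it to the right one.

*The function.* Divide the integers $j\ge1$ into consecutive blocks $k=2,3,\dots$, where block $k$ has $2k^2$ members. Put $\rho_1=1/32$. For $j$ in block $k$, put $\rho_{j+1}=k^{-5}\rho_j$ and

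$$(r_{0j},\dots,r_{4j})=\rho_j\cdot\begin{cases}(1,\ k^{-4},\ k^{-1},\ 1,\ k^{-1}),&j\text{ odd},\\(1,\ 1,\ k^{-4},\ k^{-4},\ k^{-1}),&j\text{ even}.\end{cases}$$

Thus $2\rho_{j+1}\le r_{ij}\le\rho_j$.

Next we choose temperatures $T_j$. When $j-1$ and $j$ are in the same block, set $T_j=\rho_{j+1}T_{j-1}$. This fixes the ratio $\Lambda_k$ of the first temperature in block $k$ to the last, and leaves the first one, $1/b_k$, free. Let $J$ be the last index of block $k$, and let $\rho^*_k=\rho_{J+2}$. Choose the $b_k$ in turn, so large that $T_1\le\rho_2\Delta/4$, that $T_j\le\rho_{j+1}T_{j-1}$ for all $j\ge2$, and that

$$b_k\ge\max\{\Lambda_k,(\rho_k^*)^{-J}\},\qquad \omega_k:=\min\Big\{b_k,\inf_{T\le1/b_k}\omega(T)\Big\}\ge\frac{k\log\Lambda_k}{(\rho_k^*)^2}. \tag{3.3}$$

Put $T_0=\Delta/2-\sum_{j\ge1}T_j$, which is at least $\Delta/4$.

Let $\theta$ be smooth and nondecreasing, with $\theta=0$ on $[0,1]$ and $\theta=1$ on $[2,\infty)$. Define

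$$F_i(r)=\sum_{j\ge1}T_{j-1}\,\theta(r/r_{ij}),\qquad i=0,\dots,4.$$

By (3.3), $T_{j-1}\le\rho_{j+1}^{\,j-1}$ for $j\ge2$, so the series converges with all its derivatives. Each $F_i$ is nondecreasing, vanishes to infinite order at $0$, is positive for $r>0$, and equals $\Delta/2$ for $r\ge1/16$. With $z_i=i/4$, define, for $|x-z_i|\le1/8$,

$$U(x)=\begin{cases}F_i(|x-z_i|),&i\text{ even},\\\Delta-F_i(|x-z_i|),&i\text{ odd}.\end{cases}$$

Then $U$ is smooth, satisfies (A), is monotone between consecutive $z_i$, and vanishes exactly at $0,\frac12,1$.

The widths $A_i(\beta)=\int_0^{1/8}e^{-\beta F_i}dr$ decrease in $\beta$. Since $F_i$ is Lipschitz, $A_i\ge c_0T$ for small $T$. We have $F_i\le2T_j$ on $[0,r_{ij}]$ and $F_i\ge T_{j-1}$ beyond $2r_{ij}$, so

$$e^{-2}r_{ij}\le A_i(1/T_j)\le3r_{ij}. \tag{3.4}$$

To verify (B), fix $k$ and let $i=2$ or $4$. From block $k$ onward $r_{ij}\le r_{0j}/k$, and so $F_i(r)\ge F_0(kr)$ for small $r$. Thus $A_i\le A_0/k+O(e^{-c_0\beta})$. As $k$ is arbitrary, $A_i/A_0\to0$, and $\pi_0=\delta_0$.

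*The schedule.* We measure durations by the clock $ds=Te^{-\beta\Delta}dt$. For $j$ in block $k$, hold the temperature at $T_j$ for clock time

$$k^{-4}\rho_j^2\quad(j\text{ odd}),\qquad k^{-7}\rho_j^2\quad(j\text{ even}).$$

Within the block, descend smoothly from each temperature to the next, with $\beta'\le\omega_ke^{-\beta\Delta}$. At full speed these descents would take total clock time $\omega_k^{-1}\log\Lambda_k$. By (3.3), we can make them take at most $2(\rho_k^*)^2/k$.

The schedule starts at $T_1$. Before each block, wait until $T_-$ is permanently below the last temperature of that block. Then descend, if necessary, to its first temperature, with $\beta'\le\min\{\beta,\omega(T)\}e^{-\beta\Delta}$. The schedule satisfies both constraints in the theorem, and $\beta'\le\beta e^{-\beta\Delta}$ at all times. Let $t_k$ be the time at which block $k$ ends.

*A three-state chain.* For $l=1,3$ let

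$$W_l=\int_{z_{l-1}}^{z_{l+1}}e^{-\beta(\Delta-U)}dx.$$

Define $\chi_0,\chi_2,\chi_4$ as follows. On $[z_{l-1},z_{l+1}]$,

$$\chi_{l+1}(x)=W_l^{-1}\int_{z_{l-1}}^xe^{-\beta(\Delta-U)},\qquad\chi_{l-1}=1-\chi_{l+1},$$

and the third function vanishes. Put $m_i=\int\chi_ie^{-\beta U}$ and $P_i=\int\chi_ip_t$. Let $G$ be the time-dependent generator on $\{0,2,4\}$ whose rate from $i$ to $i\pm2$ is $1/(m_iW_{i\pm1})$. The proof rests on two lemmas.

**LEMMA 1.** *The probability vector $\mathbf P=(P_0,P_2,P_4)$ satisfies $d\mathbf P/ds=\mathbf PG+\mathbf e$, where the integral of $|\mathbf e|\,ds$ over block $k$ tends to zero as $k\to\infty$. Moreover, $U(x_t)\to0$ in probability.*

**LEMMA 2.** *Run the chain with generator $G$, in the clock $s$, through block $k$. From any initial state, it ends at $4$ with probability $1-O(1/k)$.*

Given these, the result follows. Transition matrices contract the $\ell^1$ norm, so variation of constants gives $P_4(t_k)\to1$. By Lemma 1 the law of $x_t$ concentrates near $\{0,\frac12,1\}$, and by (3.5) below $\chi_4\to0$ near $0$ and near $\frac12$. Hence $x_{t_k}\to1$ in probability.

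*Proof of Lemma* 1. Let $\Pi$ stand for any quantity of the form $C\beta^C$, and take $t$ large. Call $\{|x-z_i|\le1/4\}$, for $i$ even, the $i$th well. We have $W_l=2A_l+O(e^{-\beta\Delta/2})\ge c_0T$. For $x$ in the $i$th well, monotonicity of $U$ gives

$$1-\chi_i(x)\le\Pi e^{-\beta(\Delta-U(x))}. \tag{3.5}$$

The same bound holds there for the other two functions $\chi$. It also holds for all three $|\partial_\beta\chi|$, because $|\partial_\beta\log(1-\chi_i)|\le\Delta$. From (3.5) and the formula for $W_l$, for large $\beta$,

$$A_i/2\le m_i\le3A_i,\qquad A_l\le W_l\le3A_l. \tag{3.6}$$

Put

$$H=p_te^{\beta U},\qquad \mathcal N=\int H^2e^{-\beta U},\qquad\mathcal D=\int H_x^2e^{-\beta U}.$$

The forward equation reads $\partial_tp=T(e^{-\beta U}H_x)_x$. Integrating it against $\chi_i$ gives the exact formula

$$\frac{dP_i}{ds}=\sum_\pm\frac{H(z_{i\pm2})-H(z_i)}{W_{i\pm1}}+\frac{d\beta}{ds}\int p_t\,\partial_\beta\chi_i, \tag{3.7}$$

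in which terms with indices outside $0,\dots,4$ are omitted.

By the Cauchy–Schwarz inequality, $|H(x)-H(z_i)|^2$ is at most $\mathcal De^{\beta U(x)}$ in the $i$th well, and at most $\mathcal De^{\beta\Delta}$ everywhere. Using (3.5) outside that well, we obtain

$$|P_i-m_iH(z_i)|\le\Pi\sqrt{\mathcal D}. \tag{3.8}$$

Thus $H(z_i)\le\Pi(1+\sqrt{\mathcal D})$, and

$$\mathcal N\le2\mathcal D+2\sum_iH(z_i)^2\le\Pi(1+\mathcal D).$$

As in (3.1), $\mathcal N'\le-2T\mathcal D+\Delta\beta'\mathcal N$. Since $\beta'\le\beta e^{-\beta\Delta}$, for large $t$ this gives

$$\mathcal N'\le-T\mathcal D+\Pi\beta',\qquad\text{and hence}\qquad \mathcal N'\le-\mathcal N/\Pi+1. \tag{3.9}$$

Because $\Pi$ is nondecreasing in $t$, the second inequality yields $\mathcal N\le\Pi$. Therefore

$$P(U(x_t)>\varepsilon)\le\mathcal N^{1/2}e^{-\beta\varepsilon/2}\to0.$$

Similarly, $\int p_t|\partial_\beta\chi_i|\le\Pi e^{-\beta\Delta/2}$.

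During block $k$ we have $b_k\le\beta\le b_k^2$, and the total clock time is at most $1$. The first inequality in (3.9) bounds $\int T\mathcal D\,dt$ over the block by $Cb_k^C$. Hence $\int\mathcal D\,ds\le Cb_k^Ce^{-b_k\Delta}$. By (3.7) and (3.8), integrating over the block,

$$\int|\mathbf e|\,ds\le\int\Pi\sqrt{\mathcal D}\,ds+\int\Pi e^{-\beta\Delta/2}d\beta\le Cb_k^Ce^{-b_k\Delta/2}\to0.$$

*Proof of Lemma* 2. By (3.4) and (3.6), all rates during block $k$ are $O((\rho_k^*)^{-2})$. The probability of a jump during the descents is therefore $O(1/k)$. During a hold, each rate multiplied by the duration is comparable, with absolute constants, to the following:

| | $0\to2$ | $2\to0$ | $2\to4$ | $4\to2$ |
|---|---|---|---|---|
| $j$ odd | $1$ | $k$ | $k^{-3}$ | $k^{-3}$ |
| $j$ even | $k^{-7}$ | $k^{-3}$ | $k$ | $k^{-2}$ |

Suppress all jumps during descents, jumps between $2$ and $4$ during odd holds, and jumps between $0$ and $2$ during even holds. There are $2k^2$ holds, so this changes the path with probability $O(1/k)$.

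What remains in each hold is a two-state chain. An odd hold started at $0$ or $2$ ends at $2$ with probability at least $c_0/k$. An even hold started at $2$ or $4$ ends at $2$ with probability $O(k^{-3})$. Thus, outside an event of probability $O(1/k)$, no even hold ends at $2$. The chain then finishes at $4$ unless every odd hold ends at $0$, and this has probability at most $(1-c_0/k)^{k^2}$.

**4. Proof of Theorem 2.** Let $\tau=\log\beta$. For a fixed function $f$, write $\dot\pi(f)=(d/d\tau)\pi_T(f)$. Let $P_{s,t}$ be the transition operator of $x$.

*Proof of part* (a). We use two lemmas.

**LEMMA 3.** *If a schedule satisfies $T\ge c/\log(2+t)$ for large $t$, with $c>c_*$, then $\|p_t-\pi^sP_{s,t}\|_1\to0$ as $t\to\infty$, for each $s>0$.*

**LEMMA 4.** *If $U$ is real analytic near $Q$, then for all large $\tau$ and all $f\in C^1(Q)$,*

$$|\dot\pi(f)|\le\frac C\tau\,\pi_T(|\nabla f|^2)^{1/2}+\frac C{\tau^2}\,\|f\|_\infty.$$

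The last term allows for probability that must cross barriers, and it is integrable in $\tau$. This is why the barriers do not affect the speed limit.

Assume the lemmas for now. Fix $t>s$, with $s$ large, and a smooth $f$ supported in the interior of $Q$, with $|f|\le1$. For $s\le r\le t$ let $\varphi_r=P_{r,t}f$. By the backward equation,

$$\frac d{dr}\pi^r(\varphi_r)=\tau'\dot\pi(\varphi_r),\qquad\frac d{dr}\pi^r(\varphi_r^2)=2T\pi^r(|\nabla\varphi_r|^2)+\tau'\dot\pi(\varphi_r^2). \tag{4.1}$$

Put $\mathcal E=\int_s^tT\pi^r(|\nabla\varphi_r|^2)\,dr$. The speed limit says that $\tau'\le KT$, so

$$\int_s^t\frac{\tau'}\tau\,\pi^r(|\nabla\varphi_r|^2)^{1/2}dr\le\Big(\mathcal E\int_s^t\frac{\tau'^2}{T\tau^2}\,dr\Big)^{1/2}\le\Big(\frac{K\mathcal E}{\tau(s)}\Big)^{1/2}.$$

Lemma 4 and the second identity in (4.1) give

$$2\mathcal E\le1+C(\mathcal E/\tau(s))^{1/2}+C/\tau(s).$$

Thus $\mathcal E\le1$ for large $s$. The first identity now gives $|\pi^t(f)-\pi^sP_{s,t}f|\le C\tau(s)^{-1/2}$, and hence

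$$\sup_{t>s}\|\pi^t-\pi^sP_{s,t}\|_1\le C\tau(s)^{-1/2}.$$

Combine this with Lemma 3, and let $t\to\infty$ and then $s\to\infty$.

*Proof of Lemma* 3. Apply (3.1) to $q=p_t-\pi^sP_{s,t}$, which has integral zero. With $N=\pi^t(h^2)$ we get $N'\le(\Delta\beta'-2\gamma)N$. Fix $c'\in(c_*,c)$. For large $t$, $\gamma\ge e^{-c'\beta}\ge(2+t)^{-c'/c}$, while $\beta=O(\log t)$. Hence $N\to0$.

If instead $q=p_t$ and $N=\pi^t(h^2)-1$, then

$$(\log(1+N))'\le\Delta\beta'-2\gamma N/(1+N).$$

This gives $\int_1^tN/(1+N)=O(t^{c'/c}\log t)=o(t)$, which proves Remark (2).

*Proof of Lemma* 4. We apply Hironaka's theorem [10] (see also [2] and [17, Ch. 2]) to $U\prod_ix_i(1-x_i)$. It gives a proper analytic map from a manifold onto a neighborhood of $Q$, which is a diffeomorphism off closed null sets. Near each point, in suitable coordinates, each factor and the Jacobian become a monomial times a nonvanishing function.

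Take a finite partition of unity on the preimage of $Q$, with each member positive at the center of its chart. Where $U$ vanishes at the center, absorb its nonvanishing factor into a coordinate. Keep the orthants that map into $Q$. Then $\int_QF\,dx$ is a finite sum of terms

$$\int_{(0,1)^n}F(\Gamma(u))\,\chi(u)\prod_iu_i^{b_i-1}\,du.$$

In each term $b_i\ge1$, and $\Gamma$ and $\chi\ge0$ are smooth on $[0,1]^n$. Also $\chi(0)>0$, and $\chi$ vanishes near the faces $u_i=1$. Either $U\circ\Gamma=\kappa\prod u_i^{a_i}$ with $\kappa>0$ and $a\ne0$, or $U\circ\Gamma$ is bounded away from zero, in which case we put $a=0$.

Let $\lambda$ be the least of the ratios $b_i/a_i$ over all terms. For each term let $J=\{i:b_i=\lambda a_i\}$, and let $m$ be the largest $|J|$. Put

$$M(f)=\beta^\lambda\int_Qfe^{-\beta U}dx.$$

We will show that, for large $\tau$, $M(1)\ge c_0\tau^{m-1}$ and

$$\Big|\partial_\tau M(f)-\frac{m-1}\tau M(f)\Big|\le C\tau^{(m-3)/2}M(|\nabla f|^2)^{1/2}+C\tau^{m-3}\|f\|_\infty. \tag{4.2}$$

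This suffices. At a given $\tau$, subtract a constant from $f$ so that $M(f)=0$. Then $\dot\pi(f)=\partial_\tau M(f)/M(1)$, and the lemma follows.

Let $M_1$ be the contribution of one term to $M$. Suppose first that $J$ is empty, and choose $\lambda'>\lambda$ with $b_i>\lambda'a_i$ for all $i$. Since $(1+\beta U)e^{-\beta U}\le C(\beta U)^{-\lambda'}$, both $M_1(f)$ and $\partial_\tau M_1(f)$ are $O(\beta^{\lambda-\lambda'}\|f\|_\infty)$. This is absorbed in (4.2).

Now let $k=|J|\ge1$. For $i\in J$ put $y_i=-a_i\log u_i$. Write $y=S\theta$, where $S=\sum y_i$ and $\theta$ lies in the unit simplex. Let $v=(u_i)_{i\notin J}$ and $\sigma=-\log(\kappa\prod_{i\notin J}u_i^{a_i})$. Then

$$M_1(f)=\iiint(f\circ\Gamma)\,\chi\,\psi(S+\sigma-\tau)\,S^{k-1}dS\,d\theta\,\nu(dv),\qquad\psi(r)=\exp(-\lambda r-e^{-r}).$$

Here $\nu$ is a constant multiple of $\prod_{i\notin J}u_i^{b_i-\lambda a_i-1}dv$. It is a finite measure under which $\sigma$ has moments of all orders.

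For the lower bound on $M(1)$, take a term with $k=m$. Restrict $v$ to a small fixed box near $0$ on which $\sigma$ is bounded. Restrict $y$ to the set where $|S-\tau|\le1$ and every $y_i$ exceeds a large constant. There $\chi\psi\ge c_0$, and the set has measure at least $c_0\tau^{m-1}$.

On the support of $\chi$ we have $S\ge s_0>0$, so $S/\tau$ and $\tau/S$ are both at most $C(1+|S-\tau|)$. The moments of $\psi$ and of $\sigma$ therefore give, for each integer $j$,

$$\iint_{S\ge s_0}S^j(1+|S-\tau|)\,\psi(S+\sigma-\tau)\,dS\,\nu(dv)\le C\tau^j. \tag{4.3}$$

Differentiate in $\tau$ and integrate by parts in $S$:

$$\partial_\tau M_1(f)=\iiint\Big[\chi\,\partial_S(f\circ\Gamma)+(f\circ\Gamma)\,\partial_S\chi+\frac{k-1}S(f\circ\Gamma)\chi\Big]\psi\,S^{k-1}dS\,d\theta\,d\nu.$$

We treat the three terms in order, using $|\partial_Su_i|=y_ie^{-y_i/a_i}/(a_iS)$ for $i\in J$.

First, $|\partial_S(f\circ\Gamma)|\le CS^{-1}|\nabla f|\circ\Gamma$. By the Cauchy–Schwarz inequality and (4.3), the first term is at most $C\tau^{(k-3)/2}M_1(|\nabla f|^2)^{1/2}$ in absolute value.

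Second, $\int y_ie^{-y_i/a_i}d\theta\le C/S$. This is clear for $k=1$, and for $k\ge2$ it holds because $\theta_i$ has a bounded density. Hence $\int|\partial_S\chi|\,d\theta\le C/S^2$, and the second term is $O(\tau^{k-3}\|f\|_\infty)$.

Finally, $|1/S-1/\tau|=|S-\tau|/(S\tau)$, so the third term is

$$(k-1)\tau^{-1}M_1(f)+O(\tau^{k-3}\|f\|_\infty).$$

If $k<m$, replacing $k-1$ by $m-1$ costs $O(\tau^{k-2}\|f\|_\infty)$, and $k-2\le m-3$. Summing over the terms proves (4.2).

*Proof of part* (b). We may assume that $3/2\le p<2$, since all temperatures will be below $1$. Translate the cube to $[-\frac12,\frac12]^9$, and write $x=(v,y,z)$ with $v\in R^7$. Define

$$\xi(r)=r-\tfrac43r^3,\qquad R=\sum_{i=1}^7\xi(v_i)^2,\qquad g=(\xi(y)-R)^2+R^6,$$

$$U=V(y)+g^2\,\xi(z)^2,\qquad V(y)=\xi(y)^{2d}.$$

The integer $d>48$ will be chosen large, depending on $p$. Since $\xi'(\pm\frac12)=0$, (A) holds. Note that $\frac23|r|\le|\xi(r)|\le|r|$.

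The idea is as follows. In equilibrium, most of the probability lies close to the origin and near the surface $\xi(y)=R$, where $z$ has the most room. A quick drop in temperature removes this entropic attraction, and $y$ falls to zero while $v$ hardly moves. The process then diffuses on the set of minima $y=z=0$. There $|v|$ behaves near the origin like a three-dimensional Bessel process, and so it moves away.

For a small temperature $\Theta$, put

$$\ell=\Theta^{1/(2d)},\qquad\delta=\Theta^{2-p}\ge\Theta^{1/2},\qquad B_\Theta=\{R\ge\ell^2,\ V\le\delta,\ z^2\le\delta\}.$$

A *quench from* $\Theta$ has two parts. The first is a smooth descent from $\Theta$ to $\Theta^{2d}$, with $|T'|\le T^p$ and $\int T\,dt\le2\delta/(2-p)$. This is possible because the integral at full speed is at most $\delta/(2-p)$. The second is a hold at $\Theta^{2d}$, during which $\int T\,dt=1/\ell$.

**LEMMA 5.** *As $\Theta\to0$, $\pi_\Theta$ converges weakly to the point mass at the origin, and $\pi_\Theta(B_\Theta)\to1$.*

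**LEMMA 6.** *Let $d$ be sufficiently large. Start a quench from $\Theta$ with distribution $\pi_\Theta$. There is a deterministic time $t$ in the hold such that, for all $\varepsilon>0$,*

$$P(R(x_t)<\varepsilon)\le C\varepsilon^{1/4}+o(1)\qquad(\Theta\to0).$$

To deduce part (b), take $\Theta_1$ small and $\Theta_{k+1}=\Theta_k^{2d}$. Wait at $\Theta_k$ until the law of $x_t$ is within $1/k$ of $\pi_{\Theta_k}$ in $L^1$ for every starting point, and until $T_-$ is permanently below $\Theta_{k+1}$. Then quench, and let $t_k$ be the time given by Lemma 6. Since $R\le|x|^2$,

$$\limsup_{k\to\infty}P(|x_{t_k}|<\varepsilon)\le C\varepsilon^{1/2}.$$

*Proof of Lemma* 5. On the set

$$\ell\le R\le2\ell,\qquad|\xi(y)-R|\le\ell^3,\qquad|z|\le\Theta^{1/2}\ell^{-6}$$

we have $U\le C\Theta$. Its volume has order $\ell^{7/2}\ell^3\Theta^{1/2}\ell^{-6}$, so $Z\ge c_0\Theta^{1/2}\ell^{1/2}$.

For upper bounds we use $\int e^{-U/\Theta}dz\le C\Theta^{1/2}g^{-1}e^{-V/\Theta}$. On $\{R\ge\varepsilon\}$ we have $g\ge\varepsilon^6$, and $\int e^{-V/\Theta}dy\le C\ell$. Thus $\pi_\Theta(R\ge\varepsilon)\le C\varepsilon^{-6}\ell^{1/2}$. For small $R$ we have $\int g^{-1}dy\le CR^{-3}$, and in seven dimensions $\int_{R\le\ell^2}R^{-3}dv\le C\ell$. Thus $\pi_\Theta(R\le\ell^2)\le C\ell^{1/2}$.

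Finally, $\pi_\Theta(U>\Theta^{3/4})\le Z^{-1}\exp(-\Theta^{-1/4})\to0$. Where $R\ge\ell^2$ and $U\le\Theta^{3/4}$, we have $V\le\delta$ and $z^2\le C\ell^{-24}\Theta^{3/4}\le\delta$ for small $\Theta$, because $d>48$. Both assertions follow.

*Proof of Lemma* 6. Start the quench at time $0$ from a point of $B_\Theta$. Let $\zeta$ be the first time at which $R=\ell^8$, or $|y|=\frac14$, or $|z|=\frac14$, or the quench ends. Write

$$I(F)=E\int_0^\zeta F\,dt,\qquad L=T\nabla^2-\nabla U\cdot\nabla.$$

Let $\Lambda$ stand for any quantity $C\ell^{-A}$, where $C$ may depend on $d$ and $p$ but $A$ is an absolute constant. Only finitely many such quantities occur. We choose $d$ so large that $A/(2d)<2-p$ for each of them, so that $\Lambda\delta\to0$.

Since $T\le\delta^2$ and $I(T)\le C/\ell$, we have $I(T^2)\le\Lambda\delta^2$ and $I(T^{3/2})\le\Lambda\delta$.

We first control $z$ and $y$. Before time $\zeta$ we have $g^2\ge\ell^{96}$, so

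$$Lz^4\le12Tz^2-4\ell^{96}z^4\le\Lambda T^2-\ell^{96}z^4.$$

By Itô's formula,

$$Ez_\zeta^4+I(z^4)\le\Lambda\delta^2. \tag{4.4}$$

For $|y|\le\frac14$ we have $|V''|\le Cy^{2d-2}$ and $V'^2\ge c_0y^{4d-2}$. Young's inequality gives $TV''\le\frac14V'^2+CT^{2-1/d}$. Hence

$$LV=TV''-V'^2-2V'gg_y\,\xi(z)^2\le-\tfrac14V'^2+CT^{3/2}+Cz^4,$$

and so

$$EV(y_\zeta)+I(V'^2)\le\Lambda\delta. \tag{4.5}$$

Also $|y|\le\delta+C\delta^{3-4d}V'^2$, and $T\le\delta^{4d}$ during the hold. The descent contributes at most $C\delta$ to $I(T|y|)$. Therefore

$$I(T|y|)\le\Lambda\delta. \tag{4.6}$$

Now put

$$\Phi=R^{-1/4},\qquad\Psi=\nabla_v\Phi\cdot\nabla_v\log g,\qquad\eta(z)=\int_0^z\xi/\xi'.$$

Both $\Phi$ and $\Psi$ have zero normal derivative on the faces $v_i=\pm\frac12$, because they are smooth functions of $y$, the $\xi(v_i)$ and the $\xi'(v_i)^2$. So reflection contributes nothing to Itô's formula. We have

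$$L\Phi=T\nabla^2\Phi-2g^2\xi(z)^2\Psi,\qquad L\eta=T\eta''-2g^2\xi(z)^2.$$

Since $\eta$ and $\Psi$ depend on different variables,

$$L(\Phi-\eta\Psi)=T(\nabla^2\Phi-\eta''\Psi)-\eta L\Psi. \tag{4.7}$$

At $y=0$ we have $g=R^2+R^6$. Also $R=|v|^2+O(|v|^4)$, with the corresponding bounds on derivatives. Hence, as $v\to0$ in $R^7$,

$$\nabla^2\Phi-\Psi|_{y=0}=\big(-\tfrac94+2+o(1)\big)|v|^{-5/2}.$$

It follows that $\nabla^2\Phi-\Psi|_{y=0}\le C-\Phi$ for all $v\ne0$.

Before time $\zeta$, $\Psi$ and its first two derivatives are bounded by $\Lambda$, so $|L\Psi|\le\Lambda(T+|V'|+z^2)$. Moreover, $\eta=O(z^2)$ and $\eta''=1+O(z^2)$. Thus (4.7) gives

$$L(\Phi-\eta\Psi)\le T(C-\Phi)+\Lambda\,(T|y|+T^2+V'^2+z^4).$$

Initially $\Phi\le\ell^{-1/2}$, and $E|\eta\Psi|\le\Lambda\delta$ at times $0$ and $\zeta$. Itô's formula and (4.4)–(4.6) yield

$$E\Phi(x_\zeta)+I(T\Phi)\le\ell^{-1/2}+C/\ell+\Lambda\delta\le C/\ell. \tag{4.8}$$

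At $R=\ell^8$ we have $\Phi=\ell^{-2}$. So, by (4.4), (4.5) and (4.8), the probability that $\zeta$ comes before the end of the quench is at most $C\ell+\Lambda\delta=o(1)$.

These bounds are uniform over starting points in $B_\Theta$, and we integrate them against $\pi_\Theta$. Since $\int T\,dt=1/\ell$ over the hold, (4.8) provides a time $t$ in the interior of the hold with

$$E\big[\Phi(x_t);\ x_0\in B_\Theta,\ t<\zeta\big]\le C.$$

By Lemma 5 and the preceding estimate, the event $\{x_0\in B_\Theta,\ t<\zeta\}$ has probability $1-o(1)$. Markov's inequality completes the proof.

## REFERENCES

[1] S. ANILY AND A. FEDERGRUEN, *Simulated annealing methods with general acceptance probabilities*, J. Appl. Probab., 24 (1987), pp. 657–667.

[2] M. F. ATIYAH, *Resolution of singularities and division of distributions*, Comm. Pure Appl. Math., 23 (1970), pp. 145–150.

[3] T.-S. CHIANG, C.-R. HWANG AND S.-J. SHEU, *Diffusion for global optimization in $R^n$*, SIAM J. Control Optim., 25 (1987), pp. 737–753.

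[4] A. C. D. VAN ENTER AND W. M. RUSZEL, *Chaotic temperature dependence at zero temperature*, J. Stat. Phys., 127 (2007), pp. 567–573.

[5] N. FOURNIER AND C. TARDIF, *On the simulated annealing in $R^d$*, arXiv:2003.06360, 2020.

[6] S. GEMAN AND C.-R. HWANG, *Diffusions for global optimization*, SIAM J. Control Optim., 24 (1986), pp. 1031–1043.

[7] W. GUO, M. TAO AND Y. CHEN, *Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling*, arXiv:2407.16936, 2024.

[8] B. HAJEK, *Cooling schedules for optimal annealing*, Math. Oper. Res., 13 (1988), pp. 311–329.

[9] Y. HE, T. JIANG, Z. LEI, S. WANG AND C. ZHANG, *Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework*, arXiv:2605.05877, 2026.

[10] H. HIRONAKA, *Resolution of singularities of an algebraic variety over a field of characteristic zero* I, II, Ann. of Math., 79 (1964), pp. 109–326.

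[11] R. HOLLEY, S. KUSUOKA AND D. STROOCK, *Asymptotics of the spectral gap with applications to the theory of simulated annealing*, J. Funct. Anal., 83 (1989), pp. 333–347.

[12] G. S. KATZENBERGER, *Solutions of a stochastic differential equation forced onto a manifold by a large drift*, Ann. Probab., 19 (1991), pp. 1587–1628.

[13] M. LARSSON, *Langevin dynamics along the zero set of real-analytic potentials*, arXiv:2608.09840, 2026.

[14] L. MICLO, *Recuit simulé sur $R^n$. Étude de l'évolution de l'énergie libre*, Ann. Inst. H. Poincaré Probab. Statist., 28 (1992), pp. 235–266.

[15] S. RAHAV, J. HOROWITZ AND C. JARZYNSKI, *Directed flow in nonadiabatic stochastic pumps*, Phys. Rev. Lett., 101 (2008), 140602.

[16] Y. WANG AND L. ZHU, *Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing*, arXiv:2612.04186, 2026.

[17] S. WATANABE, *Algebraic Geometry and Statistical Learning Theory*, Cambridge Univ. Press, Cambridge, 2009.
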